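\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\NB}{N_{\mathrm B}}
\newcommand{\NL}{N_{\mathrm L}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Risk Limiting Dispatch from Polylogarithmically Many Samples:\\
DC Networks with Gaussian-Driven Forecast Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk limiting dispatch (RLD) hedges forecast errors by buying energy in a sequence of forward markets. Its classical theory needs the joint distribution of these errors. However, a large grid can have more buses than its operator has days of records, and the shortages that determine the dispatch may be too rare to appear in those records. This paper overcomes both obstacles when the forecast updates are independent, unbiased, and known functions of recorded Gaussian vectors with arbitrary unknown covariances. We propose bagged RLD, which generates scenarios from random subspaces of the data and averages the resulting dispatch plans. Consider any DC network with $N$ buses and lines, $T$ markets with bounded purchases, and errors of any size. With $O(T^2\eps^{-2}\log^3(2NT/\delta))$ samples, the expected cost of the method is at most the optimal cost under errors enlarged by the factor $1+\eps$, plus $\delta$ times the cost scale of the system. The benchmark knows the distribution and may use any causal policy. The method solves only linear programs, of polynomial number and size when $T$ is fixed. We also show that the order $\eps^{-2}$ and one factor $\log(1/\delta)$ are each necessary, and that $\Omega(1/\delta)$ samples are needed if the Gaussian assumption is dropped.
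\end{abstract}

\begin{IEEEkeywords}
Risk limiting dispatch, price of uncertainty, multi-stage stochastic programming, bagging, sample complexity.
\end{IEEEkeywords}

\section{Introduction}\label{sec_intro}

A system operator must commit most of its generation before wind, solar output and load are known. Risk limiting dispatch (RLD) models this as a sequence of purchases, each made with a better forecast than the last and typically at a higher price \cite{varaiya,rajagopal}. On a single bus, the optimal policy is a threshold rule. On a network, Zhang et al.\ \cite{zhang} analyzed two stages with Gaussian errors of known covariance. They assumed that the errors are too small to change the congestion pattern, and concentrated on at most one congested line. In this small-$\sigma$ regime, the extra cost caused by uncertainty is proportional to the size of the errors. They called the ratio the \emph{price of uncertainty}.

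Chen and Qin \cite{chenqin}, extending \cite{qin}, asked for a method that is provably near-optimal on networks, works without the small-$\sigma$ assumption, and uses data in place of a known distribution. They trained a neural network on the two-stage RLD cost and gave an excess cost bound of order $1/\sqrt M$ for $M$ samples. That bound makes no parametric assumption on the errors. It is additive, its constant grows with the grid and the prices, and it compares an exactly trained network with the best network in the same class. They left the multi-stage problem open.

An additive bound can say little about the cost that RLD is meant to reduce. On an uncongested grid with $\NB$ similar buses and independent errors, capacity has order $\NB$, while the cost of uncertainty has order $\sqrt{\NB}$. An error of order $\NB/\sqrt M$ is smaller than that cost only when $M$ exceeds $\NB$. Estimating the distribution first meets the same barrier, since the sample covariance cannot approximate a full-rank covariance within any factor when $M<\NB$.

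Rare events are a second obstacle. When the value of lost load is high, or the price difference across a congested line is small, the optimal dispatch protects against events of very small probability. A short record contains none of them. It is therefore natural to expect that the amount of data must grow in proportion to the size of the grid, or to the rarity of the relevant events. We prove that neither is required in the Gaussian model of classical RLD, or in its nonlinear extensions described below.

\subsection{Contributions and paper organization}

Throughout, the forecast updates are independent and unbiased, and each is a known function of a recorded Gaussian vector with unknown covariance. Purchases lie in bounded intervals. Our contributions are as follows:
\begin{enumerate}
\item We introduce \emph{bagged RLD} for the multi-stage problem on a DC network. It averages solutions of scenario tree linear programs (LPs), each built from a random half-dimensional subspace of the data. It involves no hypothesis class and no nonconvex training.
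\item We prove that a number of samples polylogarithmic in the size of the grid and in $1/\delta$ suffices to match, in expectation, the optimal policy for errors that are $1+\eps$ times larger. The remaining additive error is $\delta$ times the cost scale. There is no restriction on topology, congestion, spatial correlation or error size. Up to this additive term, the cost of uncertainty is within a factor $1+\eps$ of optimal wherever it is linear in the error size.
\item We prove three lower bounds. The dependence on $\eps$ is optimal, a logarithm of $1/\delta$ is necessary, and without Gaussian structure the sample size must be linear in $1/\delta$.
\end{enumerate}
To our knowledge, no guarantee of the form in the second item was known with a sample size sublinear in the number of buses, even for two stages and jointly Gaussian errors.

Section~\ref{sec_model} formulates the problem. Section~\ref{sec_method} presents the method and its guarantee. Section~\ref{sec_case} gives the lower bounds, and Section~\ref{sec_conclusion} concludes. All proofs are in the appendices.

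\subsection{Other related literature}

\subsubsection{Sample-based stochastic programming}
Standard bounds for sample average approximation grow linearly with the number of decision variables \cite{shapiro}. Versions with covariates appear in \cite{kannan}. Stochastic approximation can remove most of the dimension dependence, but its error is proportional to the size of the decision set times the largest price \cite{nemirovski}. For classes of multi-stage covering problems, the total cost can be approximated multiplicatively with a sample size polynomial in the dimension and the price ratio \cite{swamy}. On a single bus, distribution-free multiplicative guarantees require a sample size proportional to the price ratio \cite{levi,cheung}. Scaling has been used to reduce the number of scenarios needed for rare events \cite{choi}, with a sample size that still depends on the dimension.

\subsubsection{Bagging and rotation}
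Averaging over resampled data is due to Breiman \cite{breiman}. Soloff et al.\ \cite{soloff} showed that it makes any bounded statistic stable, in an additive sense. Sen and Liu \cite{sen} combined replicated solutions of stochastic LPs to reduce variance. Resampling Gaussian data by rotations is familiar from rotation tests \cite{langsrud}. We need a \emph{multiplicative} form of stability that fails with very small probability, and we apply it to the slacks of the dispatch constraints.

\subsubsection{Sampling by random subspaces}
Klartag and Regev \cite{klartag}, following Raz \cite{raz}, proved that a random subspace samples even very small subsets of the sphere with small relative error. Their purpose was a lower bound in communication complexity. Proposition~\ref{prop_sampling} below is a version of their theorem with explicit dependence on the accuracy. We give a short proof based on Neveu's martingale proof of hypercontractivity \cite{neveu}. The new step in this paper is to convert such sampling into a nearly feasible and nearly optimal dispatch policy.

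\section{Problem Formulation}\label{sec_model}

\subsection{Multi-stage network risk limiting dispatch}

Consider a connected network with $\NB$ buses and $\NL$ lines, whose limits $f^{\max}$ are positive and finite. Given phase angles $\theta$, with one reference angle fixed at zero, the line flows are $F\theta$ and the bus injections are $B\theta$. Each flow enters two injections, so $\|B\theta\|_1\le2\|F\theta\|_1$. As in \cite{zhang,chenqin}, shortages are covered at prices $\beta>0$ and surpluses are discarded for free. The real-time cost of a total purchase $u$ under net demand $d$ is
\begin{equation}\label{eq_Q}
Q(u,d)=\min_{\theta}\big\{\beta^\top(d+B\theta-u)_+ \;:\; -f^{\max}\le F\theta\le f^{\max}\big\}.
\end{equation}

There are $T$ forward markets. In market $t$, the operator buys $u_t$ at prices $\alpha_t$, subject to finite limits $u_t^{\min}\le u_t\le u_t^{\max}$. It then observes a random vector $\zeta_t$, called a \emph{driver}, which changes the forecast by $e_t=\Gamma_t(\zeta_t)$. Starting from the point forecast $\hat d$, the realized net demand is $d=\hat d+\sum_t e_t$. Both $\hat d$ and the maps $\Gamma_t$ may depend on the day-ahead information, which we hold fixed.

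A \emph{policy} $\pi$ chooses each $u_t$ within its limits as a function of $\zeta_1,\dots,\zeta_{t-1}$. For $\sigma\ge0$, define
\begin{equation}\label{eq_V}
L_\sigma(\pi)=\E\Big[\sum_{t=1}^T\alpha_t^\top u_t+Q\Big(\sum_{t=1}^Tu_t,\ \hat d+\sigma\sum_{t=1}^Te_t\Big)\Big],
\qquad V(\sigma)=\inf_\pi L_\sigma(\pi).
\end{equation}
The RLD problem is the case $\sigma=1$. For $T=1$, it is the two-stage problem of \cite{zhang,chenqin} with purchase limits. We call $C(\sigma)=V(\sigma)-V(0)$ the \emph{cost of uncertainty}. It equals the integration cost of \cite{zhang} whenever the cost of a clairvoyant operator is affine over the range of the demand.

\subsection{Data-driven formulation}

The operator has the drivers $(\zeta_1^{(i)},\dots,\zeta_T^{(i)})$ of $M$ past days. We make two assumptions:
\begin{itemize}
\item \textbf{A1}: The drivers are independent across markets and across days, including the present day. Each $\zeta_t$ has law $\mathcal N(0,\Sigma_t)$. The matrices $\Sigma_t$ are unknown and may have any dimension and rank.
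\item \textbf{A2}: The maps $\Gamma_t$ are known and measurable, $\E\|e_t\|_1<\infty$, and $\E e_t=0$.
\end{itemize}
When $\Gamma_t$ is the identity, this is the classical Gaussian model with its covariance unknown. When $\Gamma_t$ acts on each coordinate, it includes the Gaussian copula model used for wind power \cite{pinson}, with known continuous marginals and unknown correlations. Thus the errors themselves can be skewed, bounded or heavy-tailed. Corollary~\ref{cor_regression} treats a case in which the point forecast must also be learned.

Our goal is a policy whose cost is at most $V(1+\eps)$, up to a negligible term. In other words, not knowing the distribution should cost no more than a slightly worse forecast would. We measure the negligible term against the \emph{cost scale} $PS$. Here $P$ is the largest absolute value of an entry of $\alpha_1,\dots,\alpha_T,\beta$, and
\begin{equation}\label{eq_S}
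S=S_0+2\sum_{t=1}^T\E\|e_t\|_1,\qquad
S_0=\|\hat d\|_1+2\|f^{\max}\|_1+\sum_{t=1}^T\big(\|u_t^{\min}\|_1+\|u_t^{\max}\|_1\big).
\end{equation}

\section{Bagged Risk Limiting Dispatch}\label{sec_method}

We first define the LP that the method solves repeatedly. We then explain how its scenarios are drawn and its solutions are combined. Finally, we state the guarantee.

\subsection{Scenario tree program}

A \emph{plan} is a vector $v=(u_1,\dots,u_T,g,\theta)$, where $g$ is the real-time purchase. Its cost is $c(v)=\sum_t\alpha_t^\top u_t+\beta^\top g$. Its \emph{slack vector} $s(v,d)$ under demand $d$ lists the entries of
\begin{equation}\label{eq_slack}
u_t-u_t^{\min},\quad u_t^{\max}-u_t\quad(t\le T),\qquad
g,\quad \sum_tu_t+g-d-B\theta,\qquad f^{\max}\pm F\theta .
\end{equation}
There are $m=2(T+1)\NB+2\NL$ slacks, and each is affine in $(v,d)$. The plan is feasible when $s(v,d)\ge0$.

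Fix $\eps\in(0,1]$. Put $\rho_t=(1+\eps)^{-t/T}$ for $0\le t\le T$, and $\rho_{T+1}=0$. Suppose that $K$ driver scenarios $\xi_{t,1},\dots,\xi_{t,K}$ are given for each market $t$. They define a tree whose nodes of depth $t$ are the sequences $a=(k_1,\dots,k_t)$. The demand at node $a$ is
\[
d_a=\hat d+\sum_{l=1}^t\Gamma_l(\xi_{l,k_l})/\rho_l ,
\]
so each update is slightly enlarged. Every node, including the root, receives a complete plan $v_a$, to be used if no further update arrives. The tree program is
\begin{subequations}\label{eq_tree}
\begin{align}
\min\quad&\sum_{t=0}^T\frac{\rho_t-\rho_{t+1}}{K^t}\sum_{a\text{ of depth }t}c(v_a)\\
\text{s.t.}\quad&s(v_a,d_a)\ge0\quad\text{for every node }a,\label{eq_tree_feas}\\
&\text{each node of depth }t\ge1\text{ has the same }u_1,\dots,u_t\text{ as its parent.}\label{eq_tree_causal}
\end{align}
\end{subequations}
The weights are positive and sum to one, and an optimal solution always exists. Ties may be broken by any fixed measurable rule.

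\subsection{Subspace resampling}

Let $M=2r-1$. For each market $l$, form the matrix
\[
Z_l=\big[\zeta_l^{(1)},\dots,\zeta_l^{(M)},\zeta_l\big],
\]
whose last column is today's driver. Let $w^\circ$ be the last coordinate vector of $\R^{2r}$. For any unit vector $w$, the mixture $Z_lw$ again has law $\mathcal N(0,\Sigma_l)$. If $w\perp w^\circ$, it can be computed before $\zeta_l$ is observed.

A \emph{draw} consists of an $r$-dimensional subspace $\W\subset\R^{2r}$, independent uniform unit vectors $w_1,\dots,w_K\in\W$, and an independent uniform index $I\in\{1,\dots,K\}$. It produces the scenarios $\xi_{l,k}=Z_lw_k$. We use two kinds:
\begin{itemize}
\item In a \emph{blind} draw, $\W$ is uniform among the subspaces orthogonal to $w^\circ$.
\item In a \emph{planted} draw, $\W$ is uniform among the subspaces containing $w^\circ$, and $w_I$ is reset to $w^\circ$. Scenario $I$ is then today's driver.
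\end{itemize}
The procedure $\textsc{Tree}(t)$ makes independent draws for all markets. They are planted for $l\le t$ and blind for $l>t$, with indices $I_1,\dots,I_T$. It solves \eqref{eq_tree} and returns the plan at node $(I_1,\dots,I_t)$. For $t\ge1$, it also returns the plan at the parent of that node. It uses only the records and $\zeta_1,\dots,\zeta_t$. Algorithm~\ref{algo} combines independent calls to this procedure.

\begin{algorithm}[h]
\caption{Bagged RLD}\label{algo}
Call $\textsc{Tree}(0)$ $K$ times, let $\bar v_0$ be the average root plan, and set $y_0=\bar v_0$\;
\For{$t=1$ \KwTo $T$}{
Buy the $u_t$-component of $y_{t-1}$, clipped to $[u_t^{\min},u_t^{\max}]$\;
Observe $\zeta_t$ and call $\textsc{Tree}(t)$ $K$ times\;
Let $\bar v_t$ be the average node plan and $\bar v_t^-$ the average parent plan\;
Set $y_t=y_{t-1}+\rho_t(\bar v_t-\bar v_t^-)$\;
}
Balance the network by solving \eqref{eq_Q}\;
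\end{algorithm}

The calls to $\textsc{Tree}(T)$ and the plan $y_T$ are needed only in the analysis. For $T=1$, the method therefore just averages the day-ahead purchases of $K$ scenario LPs.

\subsection{Performance guarantee}

The following result says that a random subspace and a random direction inside it are nearly independent, even for very unlikely events.

\begin{proposition}[Subspace sampling, after \cite{klartag}]\label{prop_sampling}
Let $\gamma\in(1,2]$, $\delta_0\in(0,1)$ and $n\ge r\ge144\ln^3(6/\delta_0)/\ln^2\gamma$. Let $\W$ be a uniform $r$-dimensional subspace of $\R^n$, and let $w$ be a uniform unit vector in $\W$. For all measurable $\varphi,\psi$ with values in $[0,1]$,
\begin{align}
\E[\varphi(\W)\psi(w)]&\le\gamma\,\E\varphi(\W)\,\E\psi(w)+\delta_0,\label{eq_up}\\
\E\varphi(\W)\,\E\psi(w)&\le\gamma\,\E[\varphi(\W)\psi(w)]+\delta_0.\label{eq_low}
\end{align}
\end{proposition}
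\emph{Proof}: See Appendix~\ref{app_sampling}.

To see how this helps, take $T=1$. The difference $\bar v_1-\bar v_1^-$ is a redispatch that absorbs $1+\eps$ times today's error without changing the day-ahead purchase. In each constraint, it consumes at most the slack of $\bar v_1^-$. That plan was computed with today's error among its scenarios, so it is unavailable a day ahead. However, today's error is just a random direction in the data. By Proposition~\ref{prop_sampling}, each slack of $\bar v_1^-$ is at most about $1+\eps$ times the corresponding slack of the blind plan $\bar v_0$. Hence the redispatch, divided by $1+\eps$, fits into the slack that was actually purchased. Only $m$ numbers have to be stable, and no covariance has to be estimated.

\begin{theorem}[Near-optimal dispatch from few samples]\label{thm_main}
Suppose that \textbf{A1} and \textbf{A2} hold, and let $\eps,\delta\in(0,1]$. Set
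\begin{equation}\label{eq_param}
\delta_0=\frac{\delta}{10mT},\qquad
r=\Big\lceil\frac{1200\,T^2\ln^3(6/\delta_0)}{\eps^2}\Big\rceil,\qquad
K=\lceil\delta_0^{-2}\rceil .
\end{equation}
With $M=2r-1$ past days, the policy $\hat\pi$ of Algorithm~\ref{algo} satisfies
\begin{equation}\label{eq_main}
\E\,L_1(\hat\pi)\le V(1+\eps)+\delta PS ,
\end{equation}
where the expectation is over the records and the draws. The policy solves $TK$ LPs, each with $O(mK^T)$ variables and constraints.
\end{theorem}
\emph{Proof}: See Appendix~\ref{app_main}.

To bring the additive term below a tolerance $\Delta\le PS$, take $\delta=\Delta/(PS)$. The size of the grid, the value of lost load and $1/\Delta$ then enter the sample size only through $\log(mTPS/\Delta)$. The next statement compares $\hat\pi$ with the optimum for the actual errors.

\begin{corollary}[Cost of uncertainty]\label{cor_price}
Under the conditions of Theorem~\ref{thm_main},
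\[
\E L_1(\hat\pi)-V(1)\le\eps\big(V(2)-V(1)\big)+\delta PS .
\]
In particular, if $C(2)\le(1+H)\,C(1)$, then
\[
\E L_1(\hat\pi)-V(0)\le(1+H\eps)\,C(1)+\delta PS .
\]
\end{corollary}

When $C$ is linear on $[0,2]$, one can take $H=1$. This is the regime in which the price of uncertainty is defined. The corollary allows any number of congested lines, and it remains informative outside that regime.

For two stages, the point forecast can be learned as well. Call the purchase minus the point forecast the \emph{reserve}.

\begin{corollary}[Unknown linear forecast]\label{cor_regression}
Let $T=1$ and $d=\Omega x+\zeta$, where $x\in\R^p$ is the day-ahead information. Suppose that $\zeta\sim\mathcal N(0,\Sigma)$ is independent across days and of the inputs, that $\Omega$ and $\Sigma$ are unknown, and that the purchase limits apply to the reserve. Take $M$ as in Theorem~\ref{thm_main}. Suppose that $M+p$ pairs $(x,d)$ are recorded, with inputs forming a matrix $X\in\R^{p\times(M+p)}$ of rank $p$. For today's input $x'$, put $h=x'^\top(XX^\top)^{-1}x'$. Given $X$ and $x'$, least squares followed by Algorithm~\ref{algo} has expected cost at most
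\[
V\big((1+\eps)\sqrt{1+h}\big)+\delta PS .
\]
Here $V$ refers to an operator who knows $\Omega$ and $\Sigma$, and $S$ is given by \eqref{eq_S} with $\hat d=0$ and $e_1=\sqrt{1+h}\,\zeta$.
\end{corollary}
\emph{Proof}: Both corollaries are proved in Appendix~\ref{app_cor}.

\begin{remark}[Scope]
The guarantee holds in expectation. The constants in \eqref{eq_param} have not been optimized and are too large to prescribe a practical sample size; the content of the theorem is the order of growth. The sample size is polynomial in $T$, but the LP size is exponential in $T$. Since \textbf{A1} is a distributional assumption, the theorem does not subsume the distribution-free setting of \cite{chenqin}.
\end{remark}

\section{Case Study}\label{sec_case}

We examine three small systems analytically, each with $T=1$ and $\hat d=0$. They show which features of Theorem~\ref{thm_main} no method can avoid.

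\subsection{Test systems}

\subsubsection{Rare shortages}
There is one bus, with $\beta=1$, $\alpha=\exp(-z^2/2)$ and $0\le u\le3z$, where $z$ is large. The error is a centered Gaussian with standard deviation $1$ or $2$.

\subsubsection{A near tie}
There is one bus, with $\beta=1$, $\alpha=1/4$ and $0\le u\le1$. The error is $\Gamma(\zeta)=\operatorname{sign}(\zeta)\mathbf 1\{|\zeta|>1\}$. The variance of the Gaussian driver is such that $\Pr(\zeta>1)=1/4\pm20\eps$.

\subsubsection{Non-Gaussian drivers}
There are two buses joined by a line of limit $1$, with $\beta=(1,1)$, $\alpha=(\frac12,\frac12)$ and $u\in[-1,1]^2$. The error is $(\zeta,-\zeta)$. Either $\zeta$ or $-\zeta$ takes the values $-\frac14,\frac14,\frac54$ with probabilities $\frac12+2\nu,\ \frac12-3\nu,\ \nu$, where $\nu$ is small. In both cases the error has mean zero.

\subsection{Lower bounds}

\begin{proposition}[Necessary sample sizes]\label{prop_lower}
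There is a universal constant $c_0>0$ with the following property. Let $\eps\le1/4$ and $\delta\le c_0$. Suppose that a method uses $M$ samples and satisfies \eqref{eq_main} on every instance with $T=1$ that obeys \textbf{A1} and \textbf{A2}. Then:
\begin{enumerate}
\item $M\ge c_0\ln(1/\delta)$.
\item $M\ge c_0/\eps^2$, provided that $\delta\le\eps\le c_0$.
\item $M\ge c_0/\delta$, if the method also satisfies \eqref{eq_main} when the Gaussian law in \textbf{A1} is replaced by an arbitrary bounded law.
\end{enumerate}
\end{proposition}
\emph{Proof}: See Appendix~\ref{app_lower}.

For fixed $\eps\le1/4$, the Gaussian structure thus reduces the dependence on $\delta$ from at least $1/\delta$ to between $\log(1/\delta)$ and $\log^3(1/\delta)$.

\section{Conclusions}\label{sec_conclusion}

We studied multi-stage RLD on DC networks when independent, unbiased forecast updates are known functions of Gaussian drivers. A polylogarithmic number of days suffices to dispatch, in expectation and up to a small additive term, as well as a fully informed operator whose errors are slightly larger. No small-$\sigma$ assumption is needed. The proof does not estimate the distribution. It shows instead that averaging over random subspaces of the data stabilizes every constraint slack, which is enough to construct a redispatch for an unseen day.

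Three questions remain open: the exact power of the logarithm, whether the factor $T^2$ can be removed, and whether a single scenario program based on the sample covariance has the same guarantee without averaging.

\appendices

\section{}\label{app_sampling}
\emph{Proof of Proposition~\ref{prop_sampling}}: Put $\tau=\delta_0/6$, $\Lambda=\ln(1/\tau)$ and $\eta=\ln\gamma/(4\Lambda)$. Then $\eta<1/10$ and $r\eta^2\ge9\Lambda$.

\subsubsection{Brownian representation}
Let $(X_s)_{0\le s\le1}$ be an $n\times r$ matrix of independent standard Brownian motions. Let $\omega$ be an independent uniform unit vector in $\R^r$. The pair formed by the column span of $X_1$ and the vector $X_1\omega/\|X_1\omega\|_2$ has an orthogonally invariant law. The orthogonal group acts transitively on such pairs, so this is the law of $(\W,w)$. We may therefore regard $\varphi$ as a function of $X_1$, and $\psi$ as a function of $X_1\omega$.

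Let $\varphi'=\max(\varphi,\tau)$ and $\psi'=\max(\psi,\tau)$. Let $\Phi_s$ and $\Psi_s$ be their conditional expectations given $\omega$ and the path of $X$ up to time $s$. These are continuous martingales with values in $[\tau,1]$, and
\[
d\Phi_s=\langle A_s,dX_s\rangle,\qquad d\Psi_s=b_s^\top dX_s\,\omega .
\]
Here $A_s$ and $b_s$ are the gradients of the heat extensions of $\varphi'$ and $\psi'$, evaluated at $X_s$ and $X_s\omega$. In particular, $A_s$ is independent of $\omega$. Given $\omega$, the process $X_s\omega$ is a standard Brownian motion. Hence $\Phi_0=\E\varphi'$ and $\Psi_0=\E\psi'$ are deterministic. By It\^o's isometry,
\begin{equation}\label{eq_energy}
\E\int_0^1\|A_s\|_F^2\,ds\le\tfrac14,\qquad \E\int_0^1\|b_s\|_2^2\,ds\le\tfrac14 .
\end{equation}

\subsubsection{The two martingales are nearly orthogonal}
Fix a matrix $A$ with $\|A\|_F=1$. Then $\|A\omega\|_2^2$ is a convex combination of variables distributed as $\omega_1^2$. The moments of $r\omega_1^2$ are at most those of $G^2$, where $G$ is standard Gaussian. Jensen's inequality gives
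\[
\E\exp(r\|A\omega\|_2^2/4)\le\E\exp(G^2/4)=\sqrt2 .
\]
Thus the event $\mathcal E_s=\{\|A_s\omega\|_2>\eta\|A_s\|_F\}$ satisfies
\[
\Pr(\mathcal E_s\mid A_s)\le\sqrt2\,e^{-r\eta^2/4}\le\sqrt2\,e^{-9\Lambda/4}\le\tau^2 ,
\]
where the last step uses $\Lambda\ge\ln6$. By the Cauchy--Schwarz inequality and \eqref{eq_energy},
\begin{equation}\label{eq_bad}
\E\int_0^1\mathbf 1_{\mathcal E_s}\|A_s\|_F\|b_s\|_2\,ds\le\tau/4 .
\end{equation}

\subsubsection{Powers of the product}
By It\^o's formula, the drift of $(\Phi_s\Psi_s)^q$ is
\begin{equation}\label{eq_drift}
q(\Phi_s\Psi_s)^q\left[\frac{q-1}{2}\Big(\frac{\|A_s\|_F^2}{\Phi_s^2}+\frac{\|b_s\|_2^2}{\Psi_s^2}\Big)+q\,\frac{b_s^\top A_s\omega}{\Phi_s\Psi_s}\right].
\end{equation}
Its stochastic integral terms have mean zero, by \eqref{eq_energy} and the bounds on $\Phi_s$ and $\Psi_s$. Take $q_-=1/(1+\eta)$ and $q_+=1/(1-\eta)$. In both cases $|q-1|=q\eta\le2\eta$, so
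\begin{equation}\label{eq_power}
\gamma^{-1}\le x^{q-1}\le\gamma\qquad\text{for }\tau^2\le x\le1 .
\end{equation}
Outside $\mathcal E_s$, the inequality $2ab\le a^2+b^2$ shows that the first term in the bracket of \eqref{eq_drift} dominates the second. The drift is then nonpositive for $q_-$ and nonnegative for $q_+$. On $\mathcal E_s$, the first term still has this sign. The second contributes at most $q^2(\Phi_s\Psi_s)^{q-1}\|A_s\|_F\|b_s\|_2\le2\|A_s\|_F\|b_s\|_2$ in absolute value. From \eqref{eq_bad} and \eqref{eq_power} we obtain
\begin{align*}
\E[\varphi'\psi']&\le\E[(\varphi'\psi')^{q_-}]\le(\Phi_0\Psi_0)^{q_-}+\tau\le\gamma\Phi_0\Psi_0+\tau,\\
\E[\varphi'\psi']&\ge\E[(\varphi'\psi')^{q_+}]\ge(\Phi_0\Psi_0)^{q_+}-\tau\ge\gamma^{-1}\Phi_0\Psi_0-\tau .
\end{align*}
Both $\E[\varphi'\psi']-\E[\varphi\psi]$ and $\Phi_0\Psi_0-\E\varphi\,\E\psi$ lie in $[0,2\tau]$. Since $\gamma\le2$ and $6\tau=\delta_0$, inequalities \eqref{eq_up} and \eqref{eq_low} follow. \hfill$\blacksquare$

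\section{}\label{app_main}
\emph{Proof of Theorem~\ref{thm_main}}: We show that the plan $y_T$ has expected cost at most $V(1+\eps)$ and is very nearly feasible for the realized demand. We begin with the cost of repairing it.

\subsubsection{Repairing a plan}
Assign a weight $\kappa_j$ to each slack in \eqref{eq_slack}. For the two slacks of line $\ell$, let $\kappa_j=2P\|f^{\max}\|_1/f^{\max}_\ell$. For every other slack, let $\kappa_j=2P$.

\begin{lemma}[Repair]\label{lem_repair}
Let $v$ be any plan, and let $u_t'$ be its purchases clipped to their limits. For every $d$,
\[
\sum_t\alpha_t^\top u_t'+Q\Big(\sum_tu_t',d\Big)\le c(v)+\sum_{j=1}^m\kappa_j\big(-s_j(v,d)\big)_+ .
\]
\end{lemma}
\emph{Proof}: Let $\lambda=\sum_\ell(|(F\theta)_\ell|-f_\ell^{\max})_+/f_\ell^{\max}$. The angles $\theta'=\theta/(1+\lambda)$ respect the line limits, and
\[
\|B\theta-B\theta'\|_1=\lambda\|B\theta'\|_1\le2\lambda\|f^{\max}\|_1 .
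\]
Use $\theta'$ in \eqref{eq_Q}. The left side of the claim is then at most
\[
\sum_t\alpha_t^\top u_t+\beta^\top\Big(d+B\theta-\sum_tu_t\Big)_+
+2P\sum_t\|u_t-u_t'\|_1+2P\lambda\|f^{\max}\|_1 .
\]
Write $b=\sum_tu_t+g-d-B\theta$ for the balance slack. The vector in the second term is $(g-b)_+\le g+(-g)_++(-b)_+$. This proves the lemma. \hfill$\blacksquare$

By \eqref{eq_tree_causal}, the components $u_1,\dots,u_t$ of $\bar v_t-\bar v_t^-$ vanish. So $y_T$ and $y_{t-1}$ have the same $u_t$-component, and the purchases of Algorithm~\ref{algo} are the clipped purchases of $y_T$. Therefore
\begin{equation}\label{eq_split}
\E L_1(\hat\pi)\le\E c(y_T)+\sum_{j=1}^m\kappa_j\,\E\big(-s_j(y_T,d)\big)_+ .
\end{equation}
Since $\beta>0$, every optimal plan in \eqref{eq_tree} has $g=(d_a+B\theta-\sum_tu_t)_+$, and its other components are bounded. Together with \textbf{A2}, this makes all expectations below finite.

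\subsubsection{Law of the random tree}
The columns of $Z_l$ are independent centered Gaussians with a common covariance. We may therefore realize the data as $Z_l=Y_lO_l$. Here $Y_l$ has the law of $Z_l$, the matrix $O_l$ is uniform on the orthogonal group of $\R^{2r}$, and all these matrices and the draws are independent.

Fix a market and drop its index. The scenarios are $Y(Ow_k)$. Call $(O\W,Ow_1,\dots,Ow_K,I)$ the \emph{rotated draw}, and put $\omega=Ow^\circ$. Call a draw \emph{free} if its subspace is uniform among all $r$-dimensional subspaces and no vector is reset. We use three facts:
\begin{itemize}
\item[(i)] A rotated planted draw has the law of a free draw, and $\omega$ is its $I$-th vector.
\item[(ii)] A rotated blind draw has the law of a free draw. Given that draw, $\omega$ is a uniform unit vector in the orthogonal complement of its subspace.
\item[(iii)] In both cases, the conditional law of the rotated draw given $O$ depends only on $\omega$.
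\end{itemize}
For (i) and (ii), note that the pair $(O\W,\omega)$ has an orthogonally invariant law. The group acts transitively on pairs with the vector inside the subspace, and also on pairs with the vector orthogonal to it. Given the pair, $I$ is uniform and the vectors that were not reset are independent and uniform in $O\W$. Fact (iii) holds because both kinds of draw are invariant under orthogonal maps that fix $w^\circ$.

By (i) and (ii), after averaging over all drivers, the joint law of the tree and the indices is the same in $\textsc{Tree}(0),\dots,\textsc{Tree}(T)$. Under this law, the indices are uniform and independent of the tree. The scenarios along any fixed path are independent, with laws $\mathcal N(0,\Sigma_l)$.

\subsubsection{Expected cost of the plan}
Let $c_t$ be the expectation, under this common law, of the average cost of the optimal plans at depth $t$. Then $\E c(\bar v_t)=c_t$ and $\E c(\bar v_t^-)=c_{t-1}$. Hence
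\[
\E c(y_T)=c_0+\sum_{t=1}^T\rho_t(c_t-c_{t-1})=\sum_{t=0}^T(\rho_t-\rho_{t+1})c_t ,
\]
which is the expected optimal value of \eqref{eq_tree}.

To bound this value, take any policy $\pi$. Let $v^\pi(\zeta'_1,\dots,\zeta'_T)$ consist of its purchases and an optimal real-time response to the demand $\hat d+(1+\eps)\sum_l\Gamma_l(\zeta'_l)$. For a node $a=(k_1,\dots,k_t)$, generate independent drivers $\zeta'_l$ as follows. If $l\le t$, set $\zeta'_l=\xi_{l,k_l}$ with probability $1/((1+\eps)\rho_l)$, which is at most one. In all other cases, draw $\zeta'_l$ afresh from $\mathcal N(0,\Sigma_l)$. Let $v_a^\pi$ be the expectation of $v^\pi(\zeta')$ with the tree held fixed.

Fresh updates have mean zero, so the expected demand in this experiment is exactly $d_a$. The slacks are affine, and thus \eqref{eq_tree_feas} holds. The purchases $u_1,\dots,u_t$ depend only on $\zeta'_1,\dots,\zeta'_{t-1}$, whose law is the same at $a$ and at its parent. Thus \eqref{eq_tree_causal} holds too. After averaging over the tree, $\zeta'$ has the law of the true drivers. So $\E c(v_a^\pi)=L_{1+\eps}(\pi)$ at every node. Taking the infimum over $\pi$ gives
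\begin{equation}\label{eq_cost}
\E c(y_T)\le V(1+\eps).
\end{equation}

\subsubsection{Stability of the slacks}
Let $D_t=\hat d+\sum_{l\le t}e_l/\rho_l$. Every plan averaged in $\bar v_t$ is feasible for $D_t$, and every plan averaged in $\bar v_t^-$ is feasible for $D_{t-1}$. Also, $d=D_0+\sum_t\rho_t(D_t-D_{t-1})$. Put $\gamma=(1+\eps)^{1/(2T)}$, so that $\rho_{t-1}=\gamma^2\rho_t$ for $1\le t\le T$. Since $s$ is affine,
\begin{equation}\label{eq_telescope}
s(y_T,d)=\rho_T\,s(\bar v_T,D_T)+\sum_{t=1}^T\rho_t\Big[\gamma^2s(\bar v_{t-1},D_{t-1})-s(\bar v_t^-,D_{t-1})\Big].
\end{equation}
The first term is nonnegative. We show that each bracket is nearly so.

Fix $t$ and a slack $j$. For a slack of line $\ell$, let $R=2f_\ell^{\max}$. For any other slack, let $R=S_0+2\sum_{l<t}\|e_l\|_1$. The $j$-th slack of any optimal plan at a node with demand $D_{t-1}$ lies in $[0,R]$. For the two slacks at a bus, this is because they are the positive and negative parts of an entry of $D_{t-1}+B\theta-\sum_lu_l$. In all cases,
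\begin{equation}\label{eq_kappaR}
\kappa_j\,\E R\le2PS .
\end{equation}

Condition on $Y_t$ and on $Z_l$ for all $l\ne t$. This fixes $D_{t-1}$ and $R$, and we may assume $R>0$. For unit vectors $w_1,\dots,w_K$, let $\chi(w_1,\dots,w_K)\in[0,1]$ be the expectation of
\[
s_j\big(v_{(I_1,\dots,I_{t-1})},D_{t-1}\big)/R
\]
when market $t$ has scenarios $Y_tw_k$, earlier markets have planted draws, and later markets have blind draws. The function $\chi$ does not involve the index $I_t$. For a free draw, put $\varphi(\W)=\E[\chi\mid\W]$ and $\mu=\E\chi$.

Define
\[
\hat a=s_j(\bar v_{t-1},D_{t-1})/R,\qquad \hat b=s_j(\bar v_t^-,D_{t-1})/R .
\]
Given $O_t$, each is an average of $K$ independent variables in $[0,1]$. By (iii), their conditional means are functions $a(\omega)$ and $b(\omega)$ of $\omega=O_tw^\circ$. They are the conditional means of $\chi$ under a rotated blind draw and a rotated planted draw, respectively. Since $K\ge\delta_0^{-2}$,
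\begin{equation}\label{eq_mc}
\E|\hat a-a(\omega)|\le\delta_0/2,\qquad\E|\hat b-b(\omega)|\le\delta_0/2 .
\end{equation}

We have $\ln\gamma\ge\eps\ln2/(2T)$ and $576/\ln^22<1200$. So Proposition~\ref{prop_sampling} applies with $n=2r$.

First take $\psi=\mathbf 1\{b>\gamma\mu\}$. By (i), and because the index of a free draw is independent of its vectors,
\[
\E[b(\omega)\psi(\omega)]=\E\Big[\chi(w_1,\dots,w_K)\,\frac1K\sum_{k=1}^K\psi(w_k)\Big]
\le\E[\varphi(\W)\psi(w)]+\delta_0/2 .
\]
Here $w$ is a uniform unit vector in $\W$. The inequality replaces the average by its conditional mean given $\W$, at a cost of at most $1/(2\sqrt K)$. Now \eqref{eq_up} yields
\begin{equation}\label{eq_b}
\E\big(b(\omega)-\gamma\mu\big)_+=\E[b(\omega)\psi(\omega)]-\gamma\mu\,\E\psi\le3\delta_0/2 .
\end{equation}

Next take $\psi=\mathbf 1\{\gamma a<\mu\}$. By (ii), $\E[a(\omega)\psi(\omega)]=\E[\varphi(\W)\psi(\omega)]$, where $\omega$ is a uniform unit vector in $\W^\perp$. The complement $\W^\perp$ is itself a uniform $r$-dimensional subspace, and it determines $\W$. Applying \eqref{eq_low} to it gives
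\begin{equation}\label{eq_a}
\E\big(\mu-\gamma a(\omega)\big)_+=\mu\,\E\psi-\gamma\,\E[a(\omega)\psi(\omega)]\le\delta_0 .
\end{equation}

Finally, write
\[
\hat b-\gamma^2\hat a=(\hat b-b)+(b-\gamma\mu)+\gamma(\mu-\gamma a)+\gamma^2(a-\hat a).
\]
Using \eqref{eq_mc}--\eqref{eq_a} and $\gamma^2\le2$, we get
\begin{equation}\label{eq_stable}
\E(\hat b-\gamma^2\hat a)_+\le\big(\tfrac12+\tfrac32+\sqrt2+1\big)\delta_0\le5\delta_0 .
\end{equation}

\subsubsection{Final bound}
Multiply \eqref{eq_stable} by $\kappa_jR$, remove the conditioning, and apply \eqref{eq_kappaR}. Sum over $t$ and $j$, using \eqref{eq_telescope} and $\rho_t\le1$. This gives
\[
\sum_{j=1}^m\kappa_j\,\E\big(-s_j(y_T,d)\big)_+\le mT\cdot5\delta_0\cdot2PS=\delta PS .
\]
Together with \eqref{eq_split} and \eqref{eq_cost}, this proves \eqref{eq_main}. The policy makes $K$ calls for each of $t=0,\dots,T-1$. Each tree has at most $2K^T$ nodes, with $O(m)$ variables and constraints per node. \hfill$\blacksquare$

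\section{}\label{app_cor}
\emph{Proof of Corollary~\ref{cor_price}}: The set of policies is convex and does not depend on $\sigma$. The cost $L_\sigma(\pi)$ is jointly convex in $(\pi,\sigma)$. Hence $V$ is convex, and $V(1+\eps)\le V(1)+\eps(V(2)-V(1))$. The first claim follows from \eqref{eq_main}. The second follows from $V(2)-V(1)=C(2)-C(1)\le HC(1)$. \hfill$\blacksquare$

\emph{Proof of Corollary~\ref{cor_regression}}: Let $D$ be the matrix of recorded demands, and put $\hat\Omega=DX^\top(XX^\top)^{-1}$. Let the $M$ columns of $U$ be an orthonormal basis of $\ker X$. The columns of $DU$ are independent $\mathcal N(0,\Sigma)$ vectors, and they are independent of $\hat\Omega$. Today's normalized residual $(d-\hat\Omega x')/\sqrt{1+h}$ also has law $\mathcal N(0,\Sigma)$, and it is independent of $DU$.

Thus \textbf{A1} and \textbf{A2} hold with records $DU$, forecast $0$ and $\Gamma_1(\zeta)=\sqrt{1+h}\,\zeta$. Run Algorithm~\ref{algo} on this instance, with the reserve limits, to obtain $\hat u$. Purchase $\hat\Omega x'+\hat u$. Since $Q(u,d)$ depends only on $d-u$, the realized cost is
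\[
\alpha^\top\hat\Omega x'+\alpha^\top\hat u+Q(\hat u,\,d-\hat\Omega x').
\]
By $\E\hat\Omega=\Omega$ and Theorem~\ref{thm_main}, its expectation is at most
\[
\alpha^\top\Omega x'+\min_{u}\Big\{\alpha^\top u+\E\,Q\big(u,(1+\eps)\sqrt{1+h}\,\zeta\big)\Big\}+\delta PS ,
\]
where $u$ ranges over the admissible reserves. The first two terms sum to $V((1+\eps)\sqrt{1+h})$. \hfill$\blacksquare$

\section{}\label{app_lower}
\emph{Proof of Proposition~\ref{prop_lower}}: We use the three systems of Section~\ref{sec_case} in order. Each has $P=1$. For the last two, we use Le Cam's two-point bound. Suppose that $\Delta_\pm(u)\ge0$ and $\Delta_+(u)+\Delta_-(u)\ge\Delta$ for every $u$. Then every method satisfies
\begin{equation}\label{eq_lecam}
\E_+\Delta_+(\hat u)+\E_-\Delta_-(\hat u)\ge(1-\mathrm{TV})\,\Delta ,
\end{equation}
where $\mathrm{TV}$ is the total variation distance between the two laws of the records.

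\subsubsection{Rare shortages}
Choose $z$ so that $\delta(3z+4)=\alpha=\exp(-z^2/2)$. Then $z^2\sim2\ln(1/\delta)$ as $\delta\to0$, and $\delta S\le\alpha$. For standard deviation $k\in\{1,2\}$, the purchase $(1+\eps)kz$ shows that $V(1+\eps)\le\frac54k\alpha(z+1)$. Here we used $\E(G-z)_+\le\alpha$ for a standard Gaussian $G$.

For $k=1$, guarantee \eqref{eq_main} gives $\E\hat u\le\frac54(z+1)+1\le1.4z$ when $z\ge15$. By Markov's inequality, $\Pr(\hat u\le1.5z)\ge1/15$. The density of the records for $k=2$ is everywhere at least $2^{-M}$ times the density for $k=1$. So the same event has probability at least $2^{-M}/15$ when $k=2$. On this event, the expected shortage is at least $\Pr(2G\ge1.5z+1)\ge\exp(-z^2/3)$ for large $z$. Applying \eqref{eq_main} with $k=2$ gives
\[
\frac{2^{-M}}{15}\,e^{-z^2/3}\le\Big(\frac52(z+1)+1\Big)e^{-z^2/2}.
\]
Hence $M=\Omega(z^2)=\Omega(\ln(1/\delta))$.

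\subsubsection{A near tie}
With $\nu=\Pr(\zeta>1)$, the expected cost of $u$ is $u/4+\nu(1-u)$. The excess costs in the two cases are $20\eps(1-u)$ and $20\eps u$, which sum to $20\eps$. We have $V(1+\eps)\le V(1)+\eps$ and $S\le3$. So \eqref{eq_main} bounds each expected excess cost by $4\eps$, and \eqref{eq_lecam} forces $\mathrm{TV}\ge3/5$.

Near $\nu=1/4$, the standard deviation of $\zeta$ is a smooth positive function of $\nu$. The two laws of the records therefore have relative entropy $O(M\eps^2)$. Pinsker's inequality gives $M=\Omega(\eps^{-2})$.

\subsubsection{Non-Gaussian drivers}
In either case, $(1+\eps)\zeta$ lies in an interval of length at most $15/8$, whose midpoint $x$ has $|x|\le5/8$. The purchase $(x,-x)$ then causes no shortage and costs zero. Hence $V(1+\eps)\le0$. Also, $S\le11$.

For a purchase $u=(x_1,x_2)$, the real-time cost is at least each of
\[
0,\qquad-x_1-x_2,\qquad\zeta-x_1-1,\qquad-\zeta-x_2-1 .
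\]
The total cost is therefore always nonnegative. It is at least $\frac14\mp\frac12(x_1-x_2)$ when $\zeta=\pm\frac54$. Thus the expected costs of $u$ in the two cases sum to at least $\nu/2$.

The laws of one sample are at total variation distance $6\nu$. Take $\nu=1/(12(M+1))$, so that $\mathrm{TV}\le1/2$. By \eqref{eq_lecam}, the expected cost is at least $\nu/8$ in one of the cases. Then \eqref{eq_main} gives $11\delta\ge1/(96(M+1))$, so $M=\Omega(1/\delta)$. \hfill$\blacksquare$

\end{document}
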